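# Asymptotically sharp linear rates for the Method of Ellipcenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Method of Ellipcenters (ME) of Behling, Corrêa Aquines, Ferreira Zanatta and Guigues is known to converge with linear rate $1-1/\kappa^2$ on smooth strongly convex functions with condition number $\kappa$. We prove that the unmodified method has rate $\rho^2$, where $\rho=(\kappa-1)/(\kappa+1)$, and that its midpoint and inexact variants have rate $\rho$. The iteration bound thus drops from $O(\kappa^2\log(1/\varepsilon))$ to $O(\kappa\log(1/\varepsilon))$. Examples show that neither rate can be lowered by more than $O(\kappa^{-4/3})$. For the plane-search variant, we prove that the best rate lies strictly between $\rho^4$ and $\rho^2$ for every $\kappa>1$, which answers a question of Bello-Cruz, and that it equals $1-(3+2\sqrt2)/\kappa+O(\kappa^{-4/3})$.

## 1. Introduction

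This paper studies how fast the Method of Ellipcenters solves the problem
$$x^*=\operatorname{argmin}\{f(x):x\in\mathbb R^n\}\tag{1}$$
for objectives in the following class. Norms and inner products are Euclidean.

**Definition 1.1.** For $0<\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the differentiable functions $f:\mathbb R^n\to\mathbb R$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz. We set $\kappa=L/\mu$ and $\rho=(\kappa-1)/(\kappa+1)$. A method has *rate* $\eta$ if, for all such $f$, all starting points $x^1$ and all $k\ge1$,
$$f(x^k)-f(x^*)\le\eta^{k-1}\big(f(x^1)-f(x^*)\big).\tag{2}$$

From a non-stationary iterate $x^k$, ME follows $-\nabla f(x^k)$ until it returns to the level $f(x^k)$, at a point $y^k$. It then considers the ellipses in
$$\Pi_k=x^k+\operatorname{span}\{\nabla f(x^k),\nabla f(y^k)\}$$
that pass through $x^k$ and $y^k$ and are orthogonal there to the gradients of $f$. Their centers fill a half-line issued from the midpoint of $[x^k,y^k]$, and $x^{k+1}$ minimizes $f$ on that half-line.

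ME was introduced in [1] for quadratics, where $x^{k+1}$ minimizes $f$ on all of $\Pi_k$. The rate for quadratics was improved in [3]. Behling, Corrêa Aquines, Ferreira Zanatta and Guigues [2] extended the method to general strongly convex functions. They proved the rate $1-1/\kappa^2$ on $\mathcal F_{\mu,L}$ for ME and two cheaper variants [2, Theorem 4.6]. To our knowledge, no better rate has been proved for any of the three.

Bello-Cruz [4] studies a different extension, here called ME-plane, which minimizes $f$ over $\Pi_k$. That plane contains the steepest descent step, so ME-plane inherits the rate $\rho^2$ of de Klerk, Glineur and Taylor [5]. Theorem 4.2 of [4] subtracts from $\rho^2$ a term that is at most $1/(4\kappa^2)$ and vanishes when the two gradients are parallel. Computations in [4, Section 4.3] suggest that the best rate of ME-plane lies strictly between $\rho^4$ and $\rho^2$. Both inequalities are left open there.

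We prove these two inequalities, along with the results in the following table. Its last column is accurate up to $O(\kappa^{-4/3})$ as $\kappa\to\infty$.

| Method | Previous rate | Rate proved here | Best possible rate |
|---|---|---|---|
| ME | $1-1/\kappa^2$ | $\rho^2$ | $1-4/\kappa$ |
| ME-midpoint, ME-linesearch | $1-1/\kappa^2$ | $\rho$ | $1-2/\kappa$ |
| ME-plane | $\rho^2$ | below $\rho^2$ (Theorem 4.4) | $1-(3+2\sqrt2)/\kappa$ |

The analysis in [2] uses only the value of $f$ at the midpoint. The second row shows that no such analysis can give $\rho^2$. A direct comparison with steepest descent is not available either, because the half-line need not contain the steepest descent step. We instead extend the inequality of [5] to two points on a common level set. This bounds $f$ along two segments of $\Pi_k$, from which we construct a good point on the half-line.

Section 2 recalls the algorithms, and Section 3 establishes the inequalities satisfied by one iteration. The rates are proved in Section 4 and the lower bounds in Section 5. Section 6 states what remains open.

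## 2. Algorithm

The following is the method of [2], with its direction written without trigonometric functions.

---

**Method of Ellipcenters.** Input: $x^1\in\mathbb R^n$, $k=1$.

**Step 1.** Stop if $\nabla f(x^k)=0$.

**Step 2.** Find $t_k>0$ such that $y^k=x^k-t_k\nabla f(x^k)$ satisfies $f(y^k)=f(x^k)$. Set
$$z^k=\frac{x^k+y^k}2,\quad e^k=\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|},\quad b_k=-\langle\nabla f(y^k),e^k\rangle,\quad w^k=-\nabla f(y^k)-b_ke^k.$$

**Step 3.** If $w^k=0$, let $\mathcal C_k=\{z^k\}$. Otherwise let
$$\mathcal C_k=\{z^k+vd^k:v\ge0\},\qquad d^k=\frac{w^k}{\|w^k\|}-\frac{\|w^k\|}{2b_k}e^k.$$
Let $x^{k+1}$ minimize $f$ on $\mathcal C_k$, increase $k$ by one, and return to Step 1.

---

The step $t_k$ exists and is unique [2, Lemma 3.2], and $b_k>0$ by strong convexity. We also consider three variants.

- **ME-midpoint** [2] takes $x^{k+1}=z^k$.
- **ME-linesearch** [2] backtracks along $\mathcal C_k$ from a fixed initial step and returns a point with $f(x^{k+1})\le f(z^k)$.
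- **ME-plane** [4] minimizes $f$ over $\Pi_k$, which is a line when $w^k=0$.

## 3. Properties of the algorithm

Fix $f\in\mathcal F_{\mu,L}$ and an iteration with $\nabla f(x^k)\ne0$, and drop the index $k$. The construction of $y$, $z$, $\mathcal C$ and $\Pi$ is unaffected by adding a constant to $f$ or multiplying $f$ by a positive number. It also commutes with translations and dilations of the variable. When analyzing one iteration, we may therefore assume
$$x^*=0,\qquad f(x^*)=0,\qquad\mu=1-\rho,\qquad L=1+\rho,\qquad\|\nabla f(x)\|=1.\tag{3}$$

Put $\Delta=f(x)=f(y)$. For a point $U$, write $g_U=\nabla f(U)$ and $h_U=g_U-\mu U$. We use the standard interpolation inequality [7, Theorem 4]: for all $U,P\in\mathbb R^n$,
$$S(U,P):=f(U)-f(P)-\langle g_P,U-P\rangle-\frac\mu2\|U-P\|^2-\frac1{4\rho}\|h_U-h_P\|^2\ge0.\tag{4}$$
Since $2\mu\langle g_U,U\rangle-\mu^2\|U\|^2=\|g_U\|^2-\|h_U\|^2$, we have
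$$\rho\mu\,S(0,U)=-\rho\mu f(U)+\frac\rho2\|g_U\|^2-\frac L4\|h_U\|^2.\tag{5}$$

The next lemma is the main tool. Its case $\theta=0$, and the multipliers in (6), come from [5].

**Lemma 3.1.** Let $f(U)=f(W)=\Delta$, $D=h_W-h_U$ and $0\le\theta\le\frac12$. Then $P=U-g_U-\theta D$ satisfies
$$\rho^2\Delta-f(P)\ge\theta\Big[\frac L2(1-\theta)\|D\|^2+\rho\big(\langle D,g_U\rangle+\|g_U\|^2-\|g_W\|^2\big)\Big].$$

*Proof.* Let $T=U-g_U=\rho U-h_U$ and $M=f(P)+\langle g_P,T-P\rangle+\frac\mu2\|T-P\|^2$. Then
$$\rho^2\Delta-M=\rho S(U,P)+\mu S(0,P)+\rho\mu S(0,U)+\frac1{4\rho}\|h_P+\rho h_U\|^2.\tag{6}$$
Indeed, with $\tilde f=f-\frac\mu2\|\cdot\|^2$, both sides expand to
$$\rho^2\tilde f(U)-\tilde f(P)-\langle h_P,T-P\rangle+\rho\mu\langle h_U,U\rangle-\frac\mu2\|h_U\|^2.$$

The first two terms on the right of (6) are nonnegative. Since $0\le2\theta\le1$, inequality (4) gives $S(0,U)\ge2\theta\,(S(0,U)-S(0,W))$. By (5), this reads
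$$\rho\mu S(0,U)\ge\theta\rho\big(\|g_U\|^2-\|g_W\|^2\big)+\theta L\langle D,h_U\rangle+\frac{\theta L}2\|D\|^2.$$
Completing a square gives
$$\frac1{4\rho}\|h_P+\rho h_U\|^2\ge-\theta\langle D,h_P+\rho h_U\rangle-\rho\theta^2\|D\|^2.$$
Finally, $T-P=\theta D$ gives
$$M-f(P)=\theta\langle D,h_P+\mu T\rangle-\frac\mu2\theta^2\|D\|^2.$$
Add the last three relations and use (6). The terms in $h_P$ cancel, and the claim follows from $L-\rho=1$, $h_U+\mu T=\rho g_U$ and $\rho+\mu/2=L/2$. ∎

### 3.1. Coordinates for the half-line of centers

Let $s=t/2$ and $c=\|w\|$. Then
$$x=z+se,\qquad y=z-se,\qquad g_x=e,\qquad g_y=-be-w,\qquad w\perp e.$$
The following abbreviations depend only on $\rho$ and $s$:
$$m=\mu s,\qquad p=1-m,\qquad q=1-2m=2p-1,$$
$$r=s-1,\qquad R=\rho s=r+p,\qquad\sigma=s+q=R+p.$$
We also set
$$u=b+q,\qquad N=u^2+c^2,\qquad A=2bu+c^2=N+b^2-q^2.$$
Thus $h_x-h_y=ue+w$, and this vector has squared norm $N$.

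**Lemma 3.2.** We have $s\ge1/L$ and
$$N\le8R(b-m),\qquad N\le8Rp.\tag{7}$$
In particular, $0<m\le\min\{b,1\}$, $-1\le q<1$ and $u\ge p\ge0$.

*Proof.* The descent lemma gives $0=f(y)-f(x)\le-2s+2Ls^2$, as in [2]. The inequalities (7) are $S(x,y)\ge0$ and $S(y,x)\ge0$. The remaining claims follow from $N\ge0$ and $u-p=b-m$. ∎

For $(\alpha,\beta)\in\mathbb R^2$, define
$$F(\alpha,\beta)=f(z+\alpha e+\beta w),\qquad\ell(\alpha,\beta)=2b\alpha+c^2\beta.$$
If $\beta\ge0$ and $\ell(\alpha,\beta)=0$, then $z+\alpha e+\beta w\in\mathcal C$. This holds also when $w=0$, since the point is then $z$.

**Proposition 3.3 (Two segments).** For $0\le\theta\le\frac12\le\tau\le1$, let $X_\theta=(r+\theta u,\theta)$ and $Y_\tau=(\tau u-\sigma,\tau)$. Then
$$\ell(X_\theta)=\theta A+2br,\qquad\ell(Y_\tau)=\tau A-2b\sigma,$$
and
$$\rho^2\Delta-F(X_\theta)\ge\theta\Big[\frac L2(1-\theta)N+\rho(1-u-b^2-c^2)\Big],\tag{8}$$
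$$\rho^2\Delta-F(Y_\tau)\ge(1-\tau)\Big[\frac L2\tau N-\rho(1+qb)\Big].\tag{9}$$

*Proof.* The values of $\ell$ follow from the definition of $A$. For (8), apply Lemma 3.1 with $(U,W)=(x,y)$, so that $D=-ue-w$. For (9), apply it with $(U,W)=(y,x)$ and $\theta=1-\tau$. In that case $\langle D,g_y\rangle+\|g_y\|^2=b^2-bu=-qb$. ∎

### 3.2. Estimates along the two segments

The next three lemmas control the right-hand sides of (8) and (9). They use only Lemma 3.2. When an expression is treated as a function of $b$, the numbers $\rho$ and $s$ are held fixed.

**Lemma 3.4.** Suppose that $r>0$ and $A>2b\sigma$, and let $\tau=2b\sigma/A\in(0,1)$. Then $\frac L2\tau N\ge\rho(1+qb)$.

*Proof.* Put $\gamma=2\rho/L<1$ and
$$V=\tau N=2b\sigma-\tau(b^2-q^2).\tag{10}$$
We must show that $V\ge\gamma(1+qb)$. Since $1+qs\le s(1+q)=2ps$ and $\gamma\le2\rho$, we have
$$\gamma(1+qs)\le4Rp\le\sigma^2.\tag{11}$$

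*Case $b\le q$.* Here $0<q<1$. By (7), $2sb\ge N/(4\rho)+2sm\ge N/4+1-q$. Hence (10) gives
$$V\ge\Big(\frac N4+\tau q^2\Big)+1-q+(2qb-\tau b^2)\ge q\sqrt V+1-q+qb.$$
If $V<1$, the right-hand side exceeds $V$, which is impossible. So $V\ge1$, and the same inequality yields $V\ge1+qb\ge\gamma(1+qb)$.

*Case $b\ge s$.* Here $\sigma\le u\le2b$. The second inequality gives $N/A\ge u/(2b)$, so $V\ge\sigma u$. The first gives
$$1+qb=1-q^2+qu\le\frac u\sigma(1-q^2+q\sigma)=\frac u\sigma(1+qs).$$
By (11), $\gamma(1+qb)\le\sigma u\le V$.

*Case $q<b<s$.* Now $b^2-q^2=u(b-q)\ge0$, so (10) gives
$$V-\gamma(1+qb)\ge\varphi(b):=2b\sigma-b^2+q^2-\gamma(1+qb).$$
The function $\varphi$ is concave, and $b\in[b_0,s]$ with $b_0=\max\{m,q\}$. By (11), $\varphi(s)=\sigma^2-\gamma(1+qs)\ge0$. It remains to check $b_0$. We have
$$\gamma=\frac{2(r+p)}{1+2r+p}=\frac{2p}{1+p}+\frac{2rm}{(1+p)(1+2r+p)},\qquad0\le1+qb_0\le1+p.$$
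Since $2b_0\sigma\ge2rm+4pb_0$, it follows that
$$\varphi(b_0)\ge4pb_0-b_0^2+q^2-\frac{2p}{1+p}(1+qb_0).$$
If $b_0=m$, then $m\ge\frac13$ and the right-hand side equals $pm(3m-1)/(1+p)\ge0$. If $b_0=q$, then $q\ge\frac13$ and it equals $2p(3q-1)/(1+p)\ge0$. ∎

**Lemma 3.5.** If $r>0$, then $F(Y_{1/2})+\ell(Y_{1/2})\le\rho^2\Delta$.

*Proof.* By Proposition 3.3, twice the difference between the right and left sides is at least
$$E=4b\sigma-b^2+q^2-\rho(1+qb)-\frac{3-\rho}4N.$$

Suppose first that $m\le b\le1$. The first bound in (7), together with $\rho(3-\rho)\le2$, gives
$$E\ge\psi(b):=4sm+4qb-b^2+q^2-\rho(1+qb).$$
This function is concave, so it suffices to check the endpoints. Using $s\ge1$ and $\rho\le1$,
$$\psi(m)=4m(s+q)+p(1-3m)-\rho p(1+2m)\ge3mp\ge0.$$
Using $\rho=p+r\mu\le p+rm$,
$$\psi(1)=4rm+4p^2-2\rho p\ge(4-2p)rm+2p^2\ge0.$$

Suppose now that $b>1$. The second bound in (7) gives $u^2\le8Rp\le(R+2p)^2$, so $b\le1+R$. It also gives
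$$E\ge\chi(b):=4b\sigma-b^2+q^2-\rho(1+qb)-2(3-\rho)Rp.$$
Again $\chi$ is concave, and $\chi(1)\ge\psi(1)\ge0$. Since $R\ge p$,
$$\chi(1+R)=2(R-\rho p)+R(3R-2p)+4p^2+\rho R\ge0.\qquad∎$$

**Lemma 3.6.** Suppose that $r<0$ and $A<2b\sigma$, and let $\theta=-2br/A$. Then $0<\theta<\frac13$ and $F(X_\theta)\le\rho^2\Delta$.

*Proof.* Put $\delta=-r$. Then $u\ge p=R+\delta>\delta$, so $A>0$ and $0<\theta\le\delta/u$. By (7),
$$u^2\le8R(u-p)\le2(R+u-p)^2=2(u-\delta)^2.$$
Thus $\theta\le1-1/\sqrt2<\frac13$. Moreover, $A<2b\sigma$ implies $u<\sigma$, so $m\le b<s<1$.

From $\theta A=2b\delta$ we obtain $\theta N=\delta u+\theta c^2(b-q)/(2b)$. The bracket in (8) is therefore
$$E_0(b)+\frac{c^2}2\Big[\mu-L\theta\,\frac{b-q}{2b}\Big],\qquad E_0(b):=\frac L2u(u-\delta)+\rho(1-u-b^2).$$

The coefficient of $c^2$ is nonnegative. Indeed, if $q\ge0$, then $(b-q)/(2b)\le(1-q)/2=m<\mu$ and $L\theta<1$. If $q<0$, then $\mu>m>\frac12$, so $L<\frac32$ and $L\theta<\frac12<\mu$, while $(b-q)/(2b)=1-u/(2b)\le1$.

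With $u=b+q$, the function $E_0$ is a quadratic in $b$ with leading coefficient $\mu/2>0$. It therefore lies above its tangent at $b=s$. At that point $u=2R+\delta$, and
$$E_0(s)=R\big[2\rho(Ls-1)+(1+L)\delta\big]\ge0,\qquad E_0'(s)=2\rho R+\frac{L\delta}2-\rho.$$
At $b=m=s-R$, the tangent takes the value
$$E_0(s)-RE_0'(s)=R\Big[\rho(2s-1)+\Big(1+\frac L2\Big)\delta\Big]\ge0,$$
because $s\ge1/L>\frac12$. Hence $E_0\ge0$ on $[m,s]$, and (8) gives the claim. ∎

## 4. Convergence

### 4.1. Linear convergence of ME with rate $\eta=\rho^2$

**Proposition 4.1.** Let $f\in\mathcal F_{\mu,L}$. Every iteration of ME satisfies
$$f(x^{k+1})-f(x^*)\le\rho^2\big(f(x^k)-f(x^*)\big).$$

*Proof.* Assume (3). It suffices to find $Z\in\mathbb R\times[0,\infty)$ with $\ell(Z)=0$ and $F(Z)\le\rho^2\Delta$. All pairs used below lie in this half-plane. By Proposition 3.3, $F\le\rho^2\Delta$ at $X_0$ and $Y_1$, and
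$$\ell(X_0)=2br,\qquad\ell(Y_1)=A-2b\sigma.$$

If $\ell(X_0)\ell(Y_1)\le0$, take a zero $Z$ of $\ell$ on $[X_0,Y_1]$ and use the convexity of $F$. (Averaging gradient steps taken from $x$ and $y$ is also the idea behind [4, Theorem 4.2].)

If both values are negative, take $Z=X_\theta$ with $\theta$ as in Lemma 3.6.

If both are positive, let $\tau=2b\sigma/A$. When $\tau\ge\frac12$, the pair $Z=Y_\tau$ works by (9) and Lemma 3.4. When $\tau<\frac12$, we have $\ell(Y_{1/2})>0$. The pair $Y'=(-s,0)$, which represents $y$, has $\ell(Y')=-2bs<0$. By convexity,
$$\rho^2\Delta\ge F(X_0)\ge f(y)+\langle g_y,(2s-1)e\rangle=\Delta-2bs+b\ge F(Y')+\ell(Y').$$
With Lemma 3.5, this shows that the convex function $F+\ell$ is at most $\rho^2\Delta$ on $[Y',Y_{1/2}]$. Take for $Z$ the zero of $\ell$ on this segment. ∎

**Theorem 4.2 (Linear convergence of ME).** Let $f\in\mathcal F_{\mu,L}$, let $(x^k)$ be generated by ME, and set
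$$\eta=\Big(\frac{L-\mu}{L+\mu}\Big)^2.$$
Then, for every $k\ge1$,
$$f(x^k)-f(x^*)\le\eta^{k-1}\big(f(x^1)-f(x^*)\big),\qquad\|x^k-x^*\|^2\le\frac L\mu\,\eta^{k-1}\|x^1-x^*\|^2.\tag{12}$$
In particular, for $0<\varepsilon<1$, the gap is at most $\varepsilon$ times its initial value after $\lceil\frac\kappa4\log\frac1\varepsilon\rceil$ iterations.

*Proof.* The first bound follows from Proposition 4.1 by induction. The second follows from the first and from $\frac\mu2\|U-x^*\|^2\le f(U)-f(x^*)\le\frac L2\|U-x^*\|^2$. The iteration count uses $\rho\le\exp(-2/\kappa)$. ∎

### 4.2. Linear convergence of ME-midpoint and ME-linesearch with rate $\eta=\rho$

**Theorem 4.3.** For $f\in\mathcal F_{\mu,L}$, both ME-midpoint and ME-linesearch satisfy (12) with $\eta=\rho$.

*Proof.* Assume (3). It is enough to show that $f(z)\le\rho\Delta$. Let $T=x-g_x$, so that $f(T)\le\rho^2\Delta$ by Lemma 3.1, and note that $1-\rho^2=\mu L$.

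If $s\le1$, then $z=(1-s)x+sT$. Since $s\ge1/L$, convexity gives $f(z)\le(1-s\mu L)\Delta\le\rho\Delta$.

If $s>1$, then $z=\lambda y+(1-\lambda)T$ with $\lambda=r/(s+r)\le\min\{\frac12,rs\}$, and $\|y-T\|=s+r$. Strong convexity and the Polyak–Łojasiewicz inequality $1=\|g_x\|^2\ge2\mu\Delta$ give
$$f(z)\le\rho^2\Delta+\lambda\mu L\Delta-\frac\mu2rs\le\big[\rho^2+\mu\lambda(L-\mu)\big]\Delta\le(\rho^2+\mu\rho)\Delta=\rho\Delta.\qquad∎$$

### 4.3. Linear convergence of ME-plane with a rate $\eta<\rho^2$

Consider the following equation in $j>0$:
$$\kappa^2+1+2\kappa j(j+2)=2(1+\kappa/j)^2.\tag{13}$$
The left side increases with $j$ and the right side decreases. Their difference is $-(\kappa-1)^2$ at $j=1$ and is positive at $j=\sqrt2$. So (13) has a unique root, which lies in $(1,\sqrt2)$. Dividing by $\kappa^2$ shows that $j=\sqrt2+O(1/\kappa)$.

**Theorem 4.4.** Let $j$ be the root of (13). For $f\in\mathcal F_{\mu,L}$, ME-plane satisfies (12) with
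$$\eta=1-\kappa\Big(\frac{1+j}{\kappa+j}\Big)^2.$$
This rate is smaller than $\rho^2$ for every $\kappa>1$, and equals $1-(3+2\sqrt2)/\kappa+O(\kappa^{-2})$.

*Proof.* The expression for $\eta$ is strictly decreasing in $j$ and equals $\rho^2$ at $j=1$. With the properties of the root, this proves the last sentence.

Assume (3) and let $P=x^{k+1}$. The gradient $g_P$ is orthogonal to $g_x$ and $g_y$, hence also to $v_x=\mu(x-P)$ and $v_y=\mu(y-P)$. Write $\bar g=(g_x+g_y)/2$ and $\hat g=(g_x-g_y)/2$, and likewise for $h$ and $v$. Since $h_U-h_P=g_U-v_U-g_P$ for $U\in\{x,y\}$,
$$\hat h=\hat g-\hat v,\qquad\|\bar h-h_P\|^2=\|\bar g-\bar v\|^2+\|g_P\|^2.\tag{14}$$
The inequalities $S(x,P)+S(y,P)\ge0$, $S(0,P)\ge0$ and $S(0,x)+S(0,y)\ge0$ read
$$\begin{aligned}
2\mu(\Delta-f(P))&\ge\|\bar v\|^2+\|\hat v\|^2+\tfrac1{\kappa-1}\big(\|\bar h-h_P\|^2+\|\hat h\|^2\big),\\
-2\mu f(P)&\ge\tfrac\kappa{\kappa-1}\|h_P\|^2-\|g_P\|^2,\\
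-2\mu\Delta&\ge\tfrac\kappa{\kappa-1}\big(\|\bar h\|^2+\|\hat h\|^2\big)-\|\bar g\|^2-\|\hat g\|^2.
\end{aligned}$$
Add them with the respective weights
$$\omega=\frac{\kappa-1}{\kappa+j},\qquad\alpha=\frac{1+j}{\kappa+j},\qquad\beta=j\alpha\omega.$$
These satisfy $\omega+\alpha=1$ and $\alpha+\beta=\kappa\alpha^2$, so the left side of the sum is $2\mu(\eta\Delta-f(P))$.

On the right side we use the elementary bound
$$a\|U\|^2+a'\|W\|^2\ge\frac{aa'}{a+a'}\|U\pm W\|^2\qquad(a,a'>0).\tag{15}$$
It gives $\alpha\|h_P\|^2+\beta\|\bar h\|^2\ge(j\omega/\kappa)\|\bar h-h_P\|^2$. The total coefficient of $\|\bar h-h_P\|^2$ is then $(1+j)\omega/(\kappa-1)=\alpha$. By (14), the terms in $\|g_P\|^2$ cancel, and
$$\begin{aligned}
2\mu(\eta\Delta-f(P))\ge{}&\omega\|\bar v\|^2+\alpha\|\bar g-\bar v\|^2-\beta\|\bar g\|^2\\
&+\omega\|\hat v\|^2+\frac{\omega+\kappa\beta}{\kappa-1}\|\hat g-\hat v\|^2-\beta\|\hat g\|^2.
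\end{aligned}$$
Applying (15) to each line yields
$$2\mu(\eta\Delta-f(P))\ge-(j-1)\alpha\omega\|\bar g\|^2+\frac{\omega(1-\kappa j^2\alpha^2)}{\kappa(1+j\alpha)}\|\hat g\|^2.$$

The last coefficient equals $(j-1)\alpha\omega$. Indeed, after substituting $\alpha$, this equality becomes
$$(\kappa+j)^2=\kappa^2(j^2-1)+2\kappa j(j^3+2j^2-1),$$
which is a rearrangement of (13). Since $\|\hat g\|^2-\|\bar g\|^2=-\langle g_x,g_y\rangle=b>0$, we conclude that $f(P)\le\eta\Delta$. The bounds (12) follow as before. ∎

## 5. Worst-case examples

Let $\eta_{\rm ME}(\kappa)$, $\eta_{\rm mid}(\kappa)$ and $\eta_{\rm pl}(\kappa)$ be the smallest rates, in the sense of (2), that hold in all dimensions for ME, ME-midpoint and ME-plane. Each is the supremum of the ratio between the gaps after and before one iteration.

For fixed backtracking parameters, ME-linesearch has the same smallest rate as ME-midpoint. Indeed, replacing $f$ by $a^2f(\cdot/a)$ and $x$ by $ax$ leaves $d$ unchanged, so the effect of its bounded step on the ratio vanishes as $a\to\infty$.

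We now drop the normalization (3). The three examples below have the form
$$f(\xi)=\langle G,\xi\rangle+\frac12\operatorname{dist}(\xi,Q)^2+\frac\mu2\|\xi\|^2,\qquad\mu=\frac1{\kappa-1},\tag{16}$$
with $Q$ closed and convex. Such a function has gradient $G+\xi-\operatorname{proj}_Q\xi+\mu\xi$ and belongs to $\mathcal F_{\mu,1+\mu}$, whose condition number is $\kappa$.

**Proposition 5.1 (A long chord).** As $\kappa\to\infty$,
$$\eta_{\rm ME}\ge1-\frac4\kappa-O(\kappa^{-4/3}),\qquad\eta_{\rm mid}\ge1-\frac2\kappa-O(\kappa^{-4/3}).$$

*Proof.* Let $\varepsilon=\mu^{1/3}$ be small and $s=(2+\varepsilon)^2/(4\varepsilon)$. In $\mathbb R^2$, take
$$G=(1,-1-\varepsilon),\qquad Q=\mathbb R\times[-s,\,s-2-\varepsilon],\qquad x=(s,s).$$
Then $\nabla f(x)=(1+\mu s)(1,1)$ and $f(x)=f(-x)=\varepsilon s+\mu s^2=1+O(\varepsilon)$. Hence $y=-x$, $z=0$ and $f(z)=0$. Also $f(x^*)\le f(-1/\mu,0)=-1/(2\mu)$. The midpoint therefore removes at most a fraction $2\mu(1+O(\varepsilon))$ of the gap, which proves the second bound.

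The direction $d$ is orthogonal to $2be+w=-\nabla f(y)-\langle\nabla f(y),e\rangle e$. Since $\nabla f(y)=(1-\mu s,\,-1-\varepsilon-\mu s)$, the set $\mathcal C$ lies on the line $\xi_1=(1+\varepsilon+\nu)\xi_2$, where
$$1+\varepsilon+\nu=\frac{2+3\varepsilon+4\mu s}{2-\varepsilon-4\mu s},\qquad\text{so that}\quad\nu=\varepsilon+O(\varepsilon^2)>0.$$
On this line,
$$f(\xi)\ge\nu\xi_2+\tfrac12\max\{0,-s-\xi_2\}^2\ge-\nu s-\tfrac12\nu^2=-1+O(\varepsilon).$$
So ME removes at most a fraction $2\mu(2+O(\varepsilon))$ of the gap. ∎

The next example has parallel gradients and $t=2/\sqrt{\mu L}$. Both features were observed numerically in the worst cases of [4, Section 4.3] for small $\kappa$.

**Proposition 5.2 (Parallel gradients).** For every $\kappa>1$, each of $\eta_{\rm ME}$, $\eta_{\rm mid}$ and $\eta_{\rm pl}$ is at least $(1-\kappa^{-1/2})^2$. This number exceeds $\rho^4$ when $1<\kappa\le9$.

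*Proof.* Let $\lambda=\sqrt\kappa$, and take
$$G=0,\qquad Q=\{\xi\in\mathbb R^2:\sqrt\lambda\,|\xi_1|\le\xi_2\},\qquad x=(\sqrt\lambda,\lambda-1).$$
Then $x^*=0$ and $x-\operatorname{proj}_Qx=(\sqrt\lambda,-1)/(\lambda+1)$. Hence $\nabla f(x)=\mu(\lambda^{3/2},0)$ and $f(x)=\mu\lambda^2/2$. Since $f$ is even in $\xi_1$, we have $y=(-\sqrt\lambda,\lambda-1)$ and $\nabla f(y)=-\nabla f(x)$. All three methods return $z=(0,\lambda-1)$, where $f(z)=\mu(\lambda-1)^2/2$.

Finally, $1-1/\lambda>\rho^2$ is equivalent to
$$4\lambda^3-(\lambda^2+1)^2=(\lambda-1)(1+\lambda+3\lambda^2-\lambda^3)>0,$$
which holds for $1<\lambda\le3$. ∎

**Proposition 5.3 (An example in dimension three).** We have $\eta_{\rm pl}>\rho^4$ for $\kappa\ge9$. As $\kappa\to\infty$, we have $\eta_{\rm pl}\ge1-(3+2\sqrt2)/\kappa-O(\kappa^{-4/3})$.

*Proof.* Choose $a,\zeta>0$ with $\zeta^2>1+a^2$, and let $s=\zeta^2/(\zeta^2-1-a^2)>1$. Set
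$$G=(1,-1/a,0),\qquad\nu_\pm=(0,\,a+1/a,\,\pm\zeta),\qquad x=s(1,a,\zeta),$$
$$Q=[\,x-\nu_+,\,-x-\nu_-\,]+\mathbb R\,(1,0,0).$$
The difference $D=2x-(0,0,2\zeta)$ between the endpoints of the segment satisfies $\langle\nu_+,D\rangle\ge0$ and $\langle\nu_-,D\rangle=0$. These endpoints are therefore the projections of $x$ and $-x$ onto $Q$. It follows that
$$\nabla f(x)=(1+\mu s)(1,a,\zeta),\qquad\nabla f(-x)=(1,a,-\zeta)-\mu x,$$
$$2f(x)=2f(-x)=\|\nu_+\|^2+\mu\|x\|^2.$$
Thus $y=-x$, and $\Pi$ lies in $G^\perp$, where $f\ge0$. Whenever $f(x^*)<0$, we get
$$\eta_{\rm pl}\ge\Big(1+\frac{f(x)}{|f(x^*)|}\Big)^{-1}.\tag{17}$$
The point $(-1/\mu,(s-1)a,(s-1)\zeta)$ is within distance $1/a$ of $Q$. Evaluating $f$ there gives
$$f(x^*)\le-\frac1{2\mu}-(s-1)+\frac1{2a^2}+\frac\mu2(s-1)^2(a^2+\zeta^2).\tag{18}$$

For $\kappa\ge9$, that is, $\mu\le\frac18$, take $a=1$ and $\zeta^2=3$, so that $s=3$. Then $2f(x)=7+45\mu$, and (18) gives $-2\mu f(x^*)\ge1+3\mu-16\mu^2\ge1+\mu$. Since $1-13\mu+56\mu^2>0$,
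$$\frac{f(x)}{|f(x^*)|}\le\frac{\mu(7+45\mu)}{1+\mu}<8\mu+24\mu^2+32\mu^3<(1+2\mu)^4-1=\rho^{-4}-1.$$
The first claim follows from (17).

For the second, take $a^2=1/\sqrt2$ and $\zeta^2=1+a^2+\mu^{1/3}$. Then $s$ has order $\mu^{-1/3}$ and $2f(x)=3+2\sqrt2+O(\mu^{1/3})$. For small $\mu$, (18) gives $f(x^*)\le-1/(2\mu)$, and we apply (17) again. ∎

**Theorem 5.4 (Sharpness).** As $\kappa\to\infty$,
$$\eta_{\rm mid}=1-\frac2\kappa+O(\kappa^{-4/3}),\qquad\eta_{\rm ME}=1-\frac4\kappa+O(\kappa^{-4/3}),\qquad\eta_{\rm pl}=1-\frac{3+2\sqrt2}\kappa+O(\kappa^{-4/3}).$$
As $\kappa\downarrow1$, $\eta_{\rm ME}/\rho^2\to1$. For every $\kappa>1$, $\rho^4<\eta_{\rm pl}<\rho^2$.

*Proof.* The upper bounds are Theorems 4.2–4.4, and the lower bounds are Propositions 5.1–5.3. For the limit as $\kappa\downarrow1$, note that $(1-\kappa^{-1/2})/\rho\to1$. ∎

**Remark 5.5.** These lower bounds concern one iteration. A classical example shows that the order $\kappa\log(1/\varepsilon)$ is also needed over a whole run. On quadratics, ME minimizes over $\Pi_k$ and coincides with the optimum 2-gradient method studied by Forsythe [6]; see [4, Remarks 3.2 and 5.2].

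Take $f(\xi)=\frac12\langle H\xi,\xi\rangle$ with $H=\operatorname{diag}(1-\rho,1,1+\rho)$ and $Hx^1=(1,\sqrt2,1)$. The point
$$\frac{2(I-H)^2-\rho^2I}{2-\rho^2}\,x^1=\frac{\rho^2}{2-\rho^2}\operatorname{diag}(1,-1,1)\,x^1$$
lies in $\Pi_1$, and its gradient is orthogonal to $Hx^1$ and $H^2x^1$. It is therefore $x^2$. By symmetry, every iteration multiplies the gap by $\rho^4/(2-\rho^2)^2=1-16/\kappa+O(\kappa^{-2})$.

## 6. Conclusion

Under the hypotheses of [2, Theorem 4.6], and with no change to the algorithm, the rate $1-1/\kappa^2$ of ME improves to $((\kappa-1)/(\kappa+1))^2$. In the worst case, to leading order, one iteration removes a fraction $2/\kappa$ of the gap with the midpoint, $4/\kappa$ with the half-line of centers, and $(3+2\sqrt2)/\kappa$ with the whole plane.

We have not determined the exact values of $\eta_{\rm mid}$, $\eta_{\rm ME}$ and $\eta_{\rm pl}$ at a given $\kappa$. The worst average contraction of ME over long runs also remains open. By Theorem 4.2 and Remark 5.5, it lies between $1-16/\kappa$ and $1-4/\kappa$ to leading order.
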